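# The Minimax Sample Complexity of Random Forests for the Contextual Bandit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Féraud, Allesiardo, Urvoy and Clérot bounded the number of contextual bandit rounds needed to identify the optimal random forest. Their bound contains a factor $2^D$, where $D$ is the depth, and they stated that this factor is necessary. We show that it is not, and we determine the minimax sample complexity up to a universal constant. With $K$ actions, $M$ variables, $L$ trees, split gap $\Delta_1$, leaf gap $\Delta_2$ and error probability $\delta$, it is

$$\Theta\left(\frac{K}{\Delta_1^2}\log\frac{M\Lambda}{\delta}+\frac{K}{\Delta_2^2}\log\frac{\Lambda}{\delta}\right),\qquad \Lambda=\min\Big\{L,\sum_{d\le D}\binom Md\Big\}.$$

When the gaps are unknown, an iterated logarithm is added to each logarithm. We also give a streaming algorithm that stores no examples, needs no gap assumption, and pays only a factor $\log(2D)$ for the depth.

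## 1 Introduction

Advertising and recommendation systems observe a description of each request, select one action, and learn the outcome of that action alone. Without the description, this is the multi-armed bandit problem. There, finding an $\epsilon$-best action takes $\Theta(K\epsilon^{-2}\log(1/\delta))$ rounds (Even-Dar et al., 2006; Mannor and Tsitsiklis, 2004). With the description, it is the contextual bandit problem (Langford and Zhang, 2007). In that setting, Féraud et al. (2016) proposed to identify the random forest that a learner knowing the distribution would grow. We work in their model.

Let $\mathcal A=\{1,\dots,K\}$, with $K\ge2$. In each round, a pair $(x,y)\in\{0,1\}^M\times[0,1]^K$ is drawn independently from an unknown distribution $D_{x,y}$. The player sees $x$, selects $k\in\mathcal A$, and sees $y_k$. For $B\subseteq\{0,1\}^M$, write

$$P(B)=\mathbb P(x\in B),\qquad \mu_k(B)=\mathbb E[y_k\mathbf 1_{x\in B}].$$

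A *path* $c$ is a sequence of conditions $x_i=v$ on distinct variables. We also write $c$ for the *cell* of contexts satisfying them, and $c_{i,v}=c\cap\{x_i=v\}$. The *score* of variable $i$ at $c$ is

$$\mu^i(c)=\max_k\mu_k(c_{i,0})+\max_k\mu_k(c_{i,1}).$$

A *design* is the outcome of the randomization of the forest, and is known to the player. It gives each tree $\theta\in\{1,\dots,L\}$ a depth $D_\theta\le D$, where $1\le D\le M$. It also gives each path $c$ shorter than $D_\theta$ a nonempty set $\mathcal S_{\theta,c}$ of candidate variables not used in $c$.

The *optimal forest* splits each internal node $(\theta,c)$ on the candidate of highest score, and labels each leaf with the action maximizing $\mu_k(c)$. The *gap* $\Delta_{\theta,c}$ is the difference between the best and second-best values in this maximization. It is infinite if there is only one candidate, and at most $P(c)$ otherwise. Let $\Delta_1$ and $\Delta_2$ be the smallest gaps over internal nodes and over leaves, respectively. These are the gaps used by Féraud et al. Except in Section 5, we assume that they are positive.

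Throughout, $0<\delta\le1/8$, and $\Lambda$ is as in the abstract. The letters $C$ and $\kappa$ denote positive universal constants, which may change between occurrences.

## 2 Our contribution

Theorem 3 of Féraud et al. states that their algorithm, Bandit Forest, finds the optimal forest with probability $1-\delta$ within

$$2^D\left(\frac{64K}{\Delta_1^2}\log\frac{4KMDL}{\delta\Delta_1}+\frac{64K}{\Delta_2^2}\log\frac{4LK}{\delta\Delta_2}\right)\tag{1}$$

rounds. To our knowledge this is still the best published bound for the problem. We obtain three results.

- **Theorem 1** removes the factor $2^D$ and the $K$ inside the logarithms, under the same assumptions. It reduces $\log(1/\Delta)$ to $\log\log(1/\Delta)$, and removes that term too when lower bounds on the gaps are given.
- **Theorem 2** proves a lower bound that matches the known-gap bound in all parameters simultaneously. It replaces Theorem 4 of Féraud et al., which Theorem 1 contradicts.
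- **Theorem 3** treats limited memory and ties. It makes every decision in the forest $\epsilon$-optimal in $O(K\epsilon^{-2}\log(2D)\log(KML/\delta))$ rounds, for $\epsilon\le D^{-2}$.

General methods for a policy class $\Pi$ (Agarwal et al., 2014; Li et al., 2022; Erez et al., 2026) do not give these results. They seek the best policy in the class, which a greedy forest need not be. They also pay for $\log|\Pi|$, which is at least $2^D\log K$ for trees of depth $D$. Elmachtoub et al. (2017) give a practical alternative to Bandit Forest. Streaming trees with full information go back to Domingos and Hulten (2000), and recent work gives sharper guarantees for selecting splits (Amoukou et al., 2026; Ta and Vu, 2026).

The closest lower bounds concern bandits with expert advice. The bound of Seldin and Lugosi (2016) loses a factor $\log K$ in sample complexity. Ito (2024) avoids the loss for players who do not use the current advice, and Chase et al. (2025) avoid it with an adaptive adversary. Like the last two works, we hide a signal among the actions. Here, however, contexts are i.i.d., the player sees them before acting, and the hard instance must be a forest.

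## 3 The decision stump

### 3.1 A gentle start

Play each action $n$ times, and fix a cell of mass $p\ge\Delta$. By Bernstein's inequality, the empirical value of $\mu_k(c)$ errs by more than $\Delta$ with probability at most $2e^{-a/p}$, where $a=n\Delta^2/3$. If $a\ge1$, this is at most $2pe^{-a}$. Summing over disjoint cells gives at most $2e^{-a}$, however many cells there are.

Moreover, the cells of the optimal forest are not random. As long as no mistake has been made, the same sample can therefore serve at the next level. These two observations explain why $2^D$ should disappear.

A union bound over actions would still cost $\log K$. Median Elimination avoids that cost in one cell, but overlapping cells need different actions to be played in the same round. We will use the shared sample to make a short list of actions for each cell, and spend fresh rounds only on those lists. The screening argument is the counting argument of Median Elimination with a more aggressive cut, as in Hassidim et al. (2020).

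### 3.2 Estimating the best rewards

A *query* is a triple $(c,B,A)$ with $B\subseteq c$ and $\emptyset\ne A\subseteq\mathcal A$. Put $\nu_k=\mu_k(B)/P(c)$. An *answer* is a triple $(\hat k,\hat\nu,\rho)$ with $\hat k\in A$. It is *valid* if $\hat\nu$ is within the radius $\rho$ of both $\nu_{\hat k}$ and $\max_{k\in A}\nu_k$. A *void* answer has $\rho=\infty$. A *batch* is a set of queries whose cells $c$ are pairwise disjoint.

We use the following consequence of Median Elimination (Even-Dar et al., 2006).

**Fact.** *There are a universal integer $C_0$ and a procedure $\mathrm{ME}(\epsilon,\beta)$ with the following property, for $\epsilon\le1$ and $\beta\le1/2$. Given $s$ arms with rewards in $[0,1]$, it makes at most $C_0s\epsilon^{-2}\log(1/\beta)$ pulls and returns an arm and a number. With probability at least $1-\beta$, the number is within $\epsilon$ of that arm's mean and of the largest mean.*

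To obtain it, run Median Elimination with parameters $(\epsilon/2,\beta/2)$, then estimate the mean of the returned arm to accuracy $\epsilon/2$.

**Algorithm 1: Screen and Refine** $(n,R,\delta)$, for $R\ge2$.

Set $s=\lceil K/R\rceil$. Play each action $n$ times in a fixed order and store these rounds. Then answer up to $R$ successive batches, treating each query $(c,B,A)$ as follows.

1. Let $N_k$ count the stored rounds with action $k$ and context in $c$. Let $\bar\nu_k$ be the average of $y_k\mathbf 1_{x\in B}$ over those rounds. Let $m$ be the $s$-th smallest of $N_1,\dots,N_K$.
2. If $m=0$, give a void answer. Otherwise set $\beta=\delta m/(nR)$ and $\epsilon=\sqrt{\log(2R/\beta)/m}$. If $\epsilon>1$, give a void answer.
3. If $R\ge K$, return the action of $A$ with largest $\bar\nu_k$, that average, and $\rho=3\epsilon$.
4. If $R<K$, list all actions of $A$ with $N_k<m$. Add the $s$ other actions of $A$ with largest $\bar\nu_k$, or all of them if there are fewer. The whole batch shares $8C_0sn$ fresh rounds. On those with $x\in c$, run $\mathrm{ME}(\epsilon,\beta)$ on the list, with rewards $y_k\mathbf 1_{x\in B}$. If it finishes, return its output with $\rho=3\epsilon$. Otherwise give a void answer.

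The cells of a batch are disjoint, so its runs of ME never compete for a round. Unused rounds are played arbitrarily.

**Lemma 1.** *Algorithm 1 uses at most $17C_0Kn$ rounds. Fix nonrandom reference batches $\mathcal B_1,\dots,\mathcal B_R$ whose cells have positive mass. The submitted batches may depend on earlier answers. With probability at least $1-7\delta$, for every $j$, each query belonging both to $\mathcal B_j$ and to the $j$-th submitted batch satisfies the following:*

1. *its answer is valid;*
2. *with $p=P(c)$ and $\lambda=\log(4R^2/(p\delta))$, if $np\ge8\lambda$ then $\rho\le5\sqrt{\lambda/(np)}$.*

The reference batches occur only in the analysis. All proofs are in the Appendix.

### 3.3 Variable selection and action selection

At an internal node $(\theta,c)$, let $\hat\nu_{i,v}$ and $\rho_{i,v}$ come from the query $(c,c_{i,v},\mathcal A)$. Accept the candidate $i$ if

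$$\sum_v(\hat\nu_{i,v}-\rho_{i,v})>\sum_v(\hat\nu_{j,v}+\rho_{j,v})\quad\text{for all }j\in\mathcal S_{\theta,c}\setminus\{i\}.\tag{2}$$

At a leaf, let $(\hat k,\hat\nu,\rho)$ answer $(c,c,\mathcal A)$. Then let $(\hat k',\hat\nu',\rho')$ answer $(c,c,\mathcal A\setminus\{\hat k\})$. Accept $\hat k$ if

$$\hat\nu-\rho>\hat\nu'+\rho'.\tag{3}$$

**Lemma 2.** *If the answers are valid, tests (2) and (3) can accept only the optimal choice. If, in addition, all radii are smaller than $\Delta_{\theta,c}/(8P(c))$, they accept it.*

### 3.4 A lower bound for testing

The player can reserve each action for particular contexts. If a single action had a reward depending on the context, the player could detect this by always playing it in the same context. To prevent that, we give every action except the first a pattern of rewards.

For vectors of length $n$, let $\langle\sigma,\sigma'\rangle=\frac1n\sum_a\sigma_a\sigma'_a$. Call nonempty sets $\mathcal C_0\subseteq\{-1,0,1\}^n$ and $\mathcal C_1\subseteq\{-1,1\}^n$ a *separated pair* if:

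- the sets $\mathcal C_0$, $\mathcal C_1$ and $\{\mathbf 1\}$ are disjoint;
- any two distinct vectors in their union satisfy $|\langle\sigma,\sigma'\rangle|\le1/16$.

A *planted problem* has an amplitude $0<\eta\le1/16$ and unknown patterns $\sigma^2,\dots,\sigma^K$. In each round the player sees an independent variable $\omega$ whose law does not depend on the patterns. It determines an index $a\in\{1,\dots,n\}$, a multiplier $\xi\in\{-1,0,1\}$, and baselines $b_1\in[0,1]$ and $b_2,\dots,b_K\in[1/4,3/4]$. Rewards are Bernoulli. Action 1 has mean $b_1$, and action $k\ge2$ has mean $b_k+\eta\xi\sigma^k_a$.

In a *null* instance, all patterns lie in $\mathcal C_0$. In an *alternative* instance, one pattern lies in $\mathcal C_1$ and the others lie in $\mathcal C_0$.

**Lemma 3.** *For every integer $N\ge2$ there is a separated pair of length $n\le N$, with $|\mathcal C_1|=1$ when $N=2$, that has the following property. In every planted problem on this pair, a $t$-round test of null against alternative with error at most $\delta$ on each instance satisfies*

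$$t\ge\kappa\frac K{\eta^2}\Big(N+\log\frac1\delta\Big).$$

The proof adapts to an adaptive observer the principle that bounded independence plus noise fools product tests (Haramaty et al., 2018).

## 4 Shared Forest

We divide the nodes of one level into at most $\Lambda$ groups of disjoint cells. If $\Lambda=L$, group them by tree. Otherwise, group them by the set of variables on their path, and merge identical cells. The same rule divides all the leaves into at most $\Lambda$ groups.

**Algorithm 2: Shared Forest.**

- *Split pass $(n,\delta')$.* Start from the roots, with a new run of Algorithm 1 with parameters $(n,2MD\Lambda,\delta')$. At each level, for each group, variable $i$ and value $v$, submit the batch of queries $(c,c_{i,v},\mathcal A)$ over the cells of the group. Split each node by (2). The pass fails if some node accepts no variable.
- *Leaf pass $(n,\delta')$.* Use two successive new runs of Algorithm 1 with parameters $(n,2\Lambda,\delta')$, one for each query in (3), with one batch per group. The pass fails if some leaf accepts no action.
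- *Schedule.* Make split passes with $(n,\delta')=(2^j,\delta/(50j^2))$, for $j=1,2,\dots$, until one succeeds. Then make leaf passes in the same way, restarting from $j=1$. Return the resulting forest.

**Theorem 1.** *(a) Let $W_{\theta,c}=M\Lambda$ at internal nodes and $W_{\theta,c}=\Lambda$ at leaves. With probability at least $1-\delta$, Shared Forest returns the optimal forest within*

$$CK\max_{(\theta,c)}\frac{P(c)}{\Delta_{\theta,c}^2}\log\frac{W_{\theta,c}\log(e/\Delta_{\theta,c})}{P(c)\,\delta}\tag{4}$$

*rounds, where the maximum is over the nodes of the optimal forest with finite gap. In particular, the number of rounds is at most*

$$CK\left(\frac1{\Delta_1^2}\log\frac{M\Lambda\log(e/\Delta_1)}\delta+\frac1{\Delta_2^2}\log\frac{\Lambda\log(e/\Delta_2)}\delta\right),\tag{5}$$

*with the first term omitted if $\Delta_1=\infty$.*

*(b) If $\Delta_1,\Delta_2\in(0,1]$ are known lower bounds on the gaps, one pass of each kind returns the optimal forest with probability at least $1-\delta$, using at most*

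$$CK\left(\frac1{\Delta_1^2}\log\frac{M\Lambda}\delta+\frac1{\Delta_2^2}\log\frac\Lambda\delta\right)\tag{6}$$

*rounds.*

On every instance, (5) is at most $C2^{-D}$ times (1). The gain from (4) can be larger. Suppose that all splits halve the mass and that all conditional gaps $\Delta_{\theta,c}/P(c)$ equal $\gamma$. Up to logarithms, (1) is then $8^DK/\gamma^2$, whereas (4) is $2^DK/\gamma^2$.

To state the lower bound, fix $K,M,D,L,\Delta_1,\Delta_2$ and $\delta$. Let $t^*$ be the least $t$ such that every design admits a $t$-round algorithm that returns the optimal forest with probability at least $1-\delta$ whenever the split and leaf gaps are at least $\Delta_1$ and $\Delta_2$. By truncation, this definition also covers sequential algorithms that stop correctly within $t$ rounds with that probability.

**Theorem 2.** *Let $K\ge2$, $M\ge4$, $2\le D\le M$, $L\ge1$, $\Delta_1\le2^{-10}$ and $\Delta_2\le2^{-D-10}$. Then, with universal constants,*

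$$t^*=\Theta\left(\frac K{\Delta_1^2}\log\frac{M\Lambda}\delta+\frac K{\Delta_2^2}\log\frac\Lambda\delta\right).$$

A tree of depth $D$ has a leaf of mass at most $2^{-D}$, which forces $\Delta_2\le2^{-D}$. The assumptions therefore cover the feasible gaps up to a constant factor. The lower bound is a worst case over designs and distributions. Like (1), it concerns recovering all the trees, not only their vote.

**Remark 1.** Theorem 4 of Féraud et al. asserts a lower bound $\Omega(2^DK(\Delta_1^{-2}+\Delta_2^{-2})\log(1/\delta))$. By (5), for every distribution and all small enough $\delta$, it suffices to play $CK(\Delta_1^{-2}+\Delta_2^{-2})\log(1/\delta)$ rounds. The asserted bound thus cannot hold for all $\delta$ with a constant independent of $D$. Its proof adds the costs of the nodes, although these costs are incurred concurrently.

## 5 Stream Forest

Shared Forest stores its sample, whereas Bandit Forest keeps only counters. Its analysis also needs a unique target, so that the cells are not random. Two direct ways around this are to draw a new sample at each level, or to take a union bound over all paths. Each costs a factor $D$. We reduce that factor to $\log(2D)$.

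Call a forest *$\epsilon$-greedy* if, at each of its own nodes, the chosen score $\mu^i(c)$ or reward $\mu_k(c)$ is within $\epsilon$ of the best available one.

In every round $s$, play a uniformly random action $k_s$ and form the table

$$Y_s(k,i,v)=K\,y_k(s)\,\mathbf 1\{k_s=k,\ x_{s,i}=v\}.$$

The table $\Gamma(c)=\mathbb E[\mathbf 1_{x_s\in c}Y_s]$ has entries $\mu_k(c_{i,v})$, so it determines the decision at $c$.

We estimate $\Gamma(c)$ from the ancestors of $c$, subtracting the siblings removed along the way. Sibling subtraction is a familiar computational device in tree software. Here it saves samples, because a sibling of small mass can be measured quickly.

**Algorithm 3: Stream Forest.** Divide time into blocks of length

$$b=\left\lceil\frac{CK\log(2D)\log(KML/\delta)}{D\epsilon^2}\right\rceil.$$

1. Each root is born at time 0 and waits $D$ blocks.
2. Every other node $c$ measures its empirical mass $\hat p(c)$ in the first block after its birth. It waits $1+\lceil D\hat p(\bar c)\rceil$ blocks in total, where $\bar c$ is its sibling. It is *light* if $\hat p(c)\le D^{-2}$. All other nodes, including roots, are *heavy*.
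3. When its wait ends, at time $T$, a node estimates $\Gamma(c)$. A light node averages $\mathbf 1_{x_s\in c}Y_s$ over its first block. A heavy node with branch $c_0\supset\dots\supset c_d=c$, birth times $\tau_0,\dots,\tau_d$, and $\tau_{d+1}=T$ uses

$$\hat\Gamma(c)=\frac1T\sum_{j=0}^d\ \sum_{\tau_j<s\le\tau_{j+1}}\mathbf 1_{x_s\in c_j}Y_s-\sum_{j=1}^d\frac{\tau_j}{T(T-\tau_j)}\sum_{\tau_j<s\le T}\mathbf 1_{x_s\in\bar c_j}Y_s.\tag{7}$$

4. The node then takes its empirically best variable, creating two children, or its empirically best action if it is a leaf. Stop after $6D$ blocks, completing any unfinished tree arbitrarily.

**Theorem 3.** *For every design, every distribution and every $0<\epsilon\le D^{-2}$, Stream Forest returns an $\epsilon$-greedy forest with probability at least $1-\delta$, using*

$$O\left(\frac{K\log(2D)}{\epsilon^2}\log\frac{KML}\delta\right)$$

*rounds. It stores $O(L2^DKM)$ numbers. It uses $O(LDM)$ operations per round and $O(DKM)$ further operations per node.*

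**Remark 2.** If $D=\max_\theta D_\theta$ and the gaps are positive, then $\epsilon=\frac12\min(\Delta_1,\Delta_2)$ satisfies $\epsilon\le2^{-D-1}\le D^{-2}$. With this choice, the only $\epsilon$-greedy forest is the optimal one.

## 6 Conclusion

In terms of the gaps of Féraud et al., identifying the optimal forest carries no factor $2^D$. The minimax cost is (6), and the depth enters it only through $\Lambda$. We have not optimized the constants or run experiments. Two questions remain open here: the exact price of not knowing the gaps, and whether the factor $\log(2D)$ in Theorem 3 is necessary.

## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire. Taming the monster: a fast and simple algorithm for contextual bandits. ICML, 2014.
- S. Amoukou, S. Mishra, M. Veloso. Correcting split selection in online decision trees via anytime-valid inference. arXiv:2605.31239, 2026.
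- Z. Chase, S. Ito, I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.
- P. Domingos, G. Hulten. Mining high-speed data streams. KDD, 2000.
- A. Elmachtoub, R. McNellis, S. Oh, M. Petrik. A practical method for solving contextual bandit problems using decision trees. arXiv:1706.04687, 2017.
- L. Erez, F. Chen, A. Cohen, T. Koren, Y. Mansour, S. Moran, A. Rakhlin. The sample complexity of multiclass and sparse contextual bandits. arXiv:2605.29645, 2026.
- E. Even-Dar, S. Mannor, Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR 7, 2006.
- R. Féraud, R. Allesiardo, T. Urvoy, F. Clérot. Random forest for the contextual bandit problem. AISTATS, 2016. arXiv:1504.06952.
- D. Freedman. On tail probabilities for martingales. Annals of Probability 3, 1975.
- E. Haramaty, C. H. Lee, E. Viola. Bounded independence plus noise fools products. SIAM Journal on Computing 47, 2018.
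- A. Hassidim, R. Kupfer, Y. Singer. An optimal elimination algorithm for learning a best arm. arXiv:2006.11647, 2020.
- S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. NeurIPS, 2024.
- J. Langford, T. Zhang. The epoch-greedy algorithm for contextual multi-armed bandits. NIPS, 2007.
- Z. Li, L. Ratliff, H. Nassif, K. Jamieson, L. Jain. Instance-optimal PAC algorithms for contextual bandits. arXiv:2207.02357, 2022.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning 2, 1988.
- S. Mannor, J. Tsitsiklis. The sample complexity of exploration in the multi-armed bandit problem. JMLR 5, 2004.
- Y. Seldin, G. Lugosi. A lower bound for multi-armed bandits with expert advice. EWRL, 2016.
- H. Ta, H. T. Vu. Nearly optimal bounds for computing decision tree splits in data streams. arXiv:2604.20394, 2026.

## 7 Appendix

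### 7.1 Notations and standard inequalities

We write $[n]=\{1,\dots,n\}$, and $\chi(u)=1-2u$ for a bit $u$. Besides the inequalities of Hoeffding, Chernoff and Pinsker, we use the following.

- **Freedman (1975).** Let $Z$ be a finite sum of martingale differences bounded in absolute value by $a$, and let $V$ be the sum of their conditional variances. Then $\mathbb P(|Z|\ge z,\ V\le v)\le2\exp(-z^2/(2v+2az/3))$. For independent terms this is Bernstein's inequality.
- **Bretagnolle–Huber.** The two error probabilities of any test between $Q$ and $Q'$ sum to at least $\frac12e^{-\mathrm{KL}(Q\|Q')}$.
- **Bernoulli divergence.** $\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(q))\le(p-q)^2/(q(1-q))$.

### 7.2 Lemma 1

*Proof.* Fresh rounds are used only when $R<K$, and then $Rs\le2K$. This gives the bound on the number of rounds.

Fix a query $(c,B,A)\in\mathcal B_j$, and let $k^*$ maximize $\nu_k$ over $A$. The quantities in steps 1 and 2 are functions of the stored sample, so they are defined whether or not the query is submitted. Set $\beta=0$ when $m=0$.

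Since $R\ge2$, we have $K-s+1\ge\max(s,K/2)$. At least $K-s+1$ counts are at least $m$, so $m\le\frac2K\sum_kN_k$. Hence

$$\mathbb E\beta\le2\delta p/R.\tag{8}$$

*Validity.* Condition only on which stored rounds have their context in $c$. This fixes the $N_k$, $m$, $\beta$ and $\epsilon$. The observations in $\bar\nu_k$ remain independent with mean $\nu_k$. Suppose that $m>0$ and $\epsilon\le1$, since otherwise the answer is void.

Call $k$ *bad* if $N_k\ge m$ and $|\bar\nu_k-\nu_k|>\epsilon$. By Hoeffding's inequality, each action is bad with probability at most $2e^{-2m\epsilon^2}\le\beta/R$. By Markov's inequality, at least $s$ actions are bad with probability at most $K\beta/(Rs)\le\beta$. So, outside an event of conditional probability at most $2\beta$, fewer than $s$ actions are bad and $k^*$ is not bad. Assume that this holds.

If $R\ge K$, then $s=1$. Every average is within $\epsilon$ of its mean, and the answer is valid.

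If $R<K$, the list contains an action of mean at least $\nu_{k^*}-2\epsilon$. Indeed, if $k^*$ is not listed, then $s$ listed actions have $N_k\ge m$ and $\bar\nu_k\ge\bar\nu_{k^*}$, and one of them is not bad. A correct output of ME therefore gives a valid answer.

ME uses fresh rounds. Given the whole history before the batch, it finishes with an incorrect output with probability at most $\beta$. Taking expectations and using (8), the probability that the query is submitted and answered invalidly is at most $3\mathbb E\beta\le6\delta p/R$.

*Radius.* Suppose that $np\ge8\lambda$. Each $N_k$ lies outside $[np/2,2np]$ with probability at most $2e^{-np/8}$. If $m$ lies outside this interval, then so do at least $s$ counts. By Markov's inequality, this has probability at most $2Re^{-np/8}$.

If $m\in[np/2,2np]$, then $\beta\ge\delta p/(2R)$, so

$$\epsilon^2\le2\lambda/(np)\le1/4,\qquad 3\epsilon\le5\sqrt{\lambda/(np)}.$$

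In step 4 the list has fewer than $2s$ actions, so ME needs at most $2C_0sm\le4C_0snp$ visits to $c$. The number of visits during the batch is binomial with mean $8C_0snp$. It is too small with probability at most $e^{-np}$. Thus the radius bound fails with probability at most $3Re^{-\lambda}\le\delta p/R$.

The total failure probability for this query is at most $7\delta p/R$. The masses in each reference batch sum to at most 1, and there are $R$ batches. A union bound completes the proof. ∎

### 7.3 Lemma 2

*Proof.* With valid answers, the left side of (2) is at most $\mu^i(c)/P(c)$, and the right side is at least $\mu^j(c)/P(c)$. Similarly, the left side of (3) is at most $\nu_{\hat k}$, and the right side is at least $\max_{k\ne\hat k}\nu_k$. An accepted choice is therefore optimal.

A sole candidate is always accepted. Otherwise put $\gamma=\Delta_{\theta,c}/P(c)$, and suppose that all radii are below $\gamma/8$. Each side of (2) then differs from the corresponding normalized score by less than $\gamma/2$, so the best variable is accepted.

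At a leaf, let $\nu^*=\max_k\nu_k$. Validity gives $\nu_{\hat k}\ge\nu^*-2\rho>\nu^*-\gamma$, so $\hat k$ is optimal. Then

$$\hat\nu-\rho\ge\nu^*-2\rho>\nu^*-\gamma+2\rho'\ge\hat\nu'+\rho'.\qquad∎$$

### 7.4 Lemma 3

*Proof.* **Step 1: the term $\log(1/\delta)$.** Take any separated pair and any null instance. Some action $k\ge2$ is played at most $t/(K-1)$ times in expectation. Replace its pattern by an element of $\mathcal C_1$.

Its means lie in $[3/16,13/16]$ and change by at most $2\eta$. By the chain rule, the divergence from the null law of the history to the alternative law is at most $27\eta^2t/(K-1)$. By Bretagnolle–Huber, it is at least $\log(1/(4\delta))\ge\frac13\log(1/\delta)$. Hence $t\ge\kappa K\eta^{-2}\log(1/\delta)$.

Let $n_0\ge3$ be a universal constant, fixed in Step 2. For $N<n_0$, this bound proves the lemma with $\mathcal C_0=\{(0,0)\}$ and $\mathcal C_1=\{(1,-1)\}$. From now on let $n=N\ge n_0$. It remains to find a pair for which $t\ge\kappa Kn/\eta^2$.

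**Step 2: the pair.** Let $\ell=\lfloor n/1000\rfloor$ and $r=\lfloor n/10^5\rfloor$. Draw a uniform $n\times(\ell+2)$ matrix $G$ over $\mathbb F_2$, and consider two properties.

- Every nonzero $v$ satisfies $|\langle(-1)^{Gv},\mathbf 1\rangle|\le1/16$. By Hoeffding's inequality, this fails with probability at most $2^{\ell+3}e^{-n/512}$.
- Any $r$ rows, restricted to the first $\ell$ columns, are linearly independent. This fails with probability at most $2^{-\ell}\sum_{j\le r}\binom nj$.

Both probabilities tend to zero. Choose $n_0$ so that, for $n\ge n_0$, we have $r\ge5$ and some $G$ has both properties. Define

$$\mathcal C_0=\{(-1)^{G(v,1,0)}:v\in\mathbb F_2^\ell\},\qquad\mathcal C_1=\{(-1)^{G(v,0,1)}:v\in\mathbb F_2^\ell\}.$$

The first property makes the pair separated. By the second, any $r$ coordinates of a uniform element of either set are independent uniform signs.

**Step 3: truncation.** Draw all patterns independently and uniformly from $\mathcal C_0$. Choose $k\ge2$ whose expected number of plays is at most $t/(K-1)$, and put $m=\lfloor8t/(K-1)\rfloor$. Modify the test so that it stops and answers "alternative" instead of playing $k$ for the $(m+1)$-th time.

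Let $Z$ be the history of the modified test, including its internal randomness. Let $Q_0$, $Q_1$ and $Q$ be the laws of $Z$ when $\sigma^k$ is uniform on $\mathcal C_0$, on $\mathcal C_1$ and on $\{-1,1\}^n$, respectively. The other patterns stay independent and uniform on $\mathcal C_0$.

By Markov's inequality, the modified test errs with probability at most $1/4$ under $Q_0$. It errs with probability at most $1/8$ under $Q_1$. Therefore

$$\int\min(dQ_0,dQ_1)\le3/8.\tag{9}$$

**Step 4: the posterior.** Each reward depends on at most one coordinate of $\sigma^k$, and the player's choices depend only on the observed history. The likelihood of $Z$ is thus a product of functions of single coordinates of $\sigma^k$, times a factor not involving $\sigma^k$.

Under $Q$, the posterior of $\sigma^k$ consequently has the form $2^{-n}\prod_a(1+g_a\sigma_a)$, for some $g=g(Z)\in[-1,1]^n$. By Bayes' formula,

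$$\frac{dQ_j}{dQ}(Z)=\mathbb E_{\sigma\sim\mathcal C_j}\prod_a(1+g_a\sigma_a),\qquad j=0,1.$$

Expand the product. The terms of degrees $1,\dots,r$ have mean zero, so

$$\left|\frac{dQ_j}{dQ}-1\right|\le\sum_{|S|>r}\prod_{a\in S}|g_a|\le2^{-r}\prod_a(1+2|g_a|)\le2^{-r}e^{2\|g\|_1}.$$

If $\|g\|_1\le r/8$, the last expression is at most $1/8$, and both densities are at least $7/8$. By (9), $Q(\|g\|_1\le r/8)\le3/7$. Hence

$$\mathbb E_Q\|g\|_1^2\ge r^2/128.\tag{10}$$

**Step 5: information.** Under $Q$, Pinsker's inequality applied to each coordinate of the posterior gives $I(\sigma^k;Z)\ge\frac12\mathbb E_Q\|g\|_2^2$.

The other patterns are independent of $\sigma^k$, so conditioning on them can only increase this mutual information. The conditional information is at most the average divergence from the law of $Z$ given all patterns to its law with $\sigma^k$ replaced by $0$. Action $k$ is played at most $m$ times, and each play contributes at most $16\eta^2/3$. Thus

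$$\mathbb E_Q\|g\|_1^2\le n\,\mathbb E_Q\|g\|_2^2\le11\,nm\eta^2.$$

With (10), this gives $m\ge\kappa n/\eta^2$, and so $t\ge\kappa Kn/\eta^2$. ∎

### 7.5 Theorem 1

*Proof.* We first show that, with probability at least $1-14\delta'$, a pass $(n,\delta')$ makes no wrong decision, and also succeeds if

$$n\ge2000\,\frac{P(c)}{\Delta_{\theta,c}^2}\log\frac{4R^2}{P(c)\delta'}\tag{11}$$

at every relevant node of finite gap. For a leaf pass, we assume that the splits are correct.

For a split pass, take as reference batches those generated by the optimal forest. There are at most $2MD\Lambda$ of them. Their cells have positive mass because $\Delta_2>0$. On the event of Lemma 1, argue by induction on the level. If all earlier splits are correct, the submitted batches are the reference batches. Their answers are then valid, and by Lemma 2 every accepted split is correct.

Since $\Delta_{\theta,c}\le P(c)$, condition (11) implies the hypothesis $np\ge8\lambda$ of Lemma 1. It follows that

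$$\rho\le\frac{5\Delta_{\theta,c}}{\sqrt{2000}\,P(c)}<\frac{\Delta_{\theta,c}}{8P(c)},$$

and Lemma 2 shows that every node accepts.

For a leaf pass, the batches of the first run are fixed. Conditionally on that run, so are those of the second. Apply Lemma 1 twice, and then Lemma 2. This proves the claim.

Since $D\le M$, both kinds of pass have $R\le2W_{\theta,c}^2$. We will also use

$$p\log(X/p)\le1+\log X\qquad(0<p\le1,\ X\ge1).\tag{12}$$

*(b)* Take $\delta'=\delta/28$. By (12), condition (11) holds with $n=\lceil C\Delta_1^{-2}\log(M\Lambda/\delta)\rceil$ for the split pass, and with $n=\lceil C\Delta_2^{-2}\log(\Lambda/\delta)\rceil$ for the leaf pass. A pass takes $O(Kn)$ rounds, which gives (6).

*(a)* The failure probabilities of all passes sum to at most $\sum_j28\delta/(50j^2)\le\delta$. For a node, put $H=P(c)/\Delta_{\theta,c}^2$, so that $1\le H\le\Delta_{\theta,c}^{-2}$. In pass $j$, condition (11) follows from

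$$2^j\ge CH\Big(\log\frac{W_{\theta,c}}{P(c)\delta}+\log j\Big).$$

For a larger universal constant $C'$, this holds whenever

$$2^j\ge C'H\Big(\log\frac{W_{\theta,c}}{P(c)\delta}+\log\log(eH)\Big).$$

The first $j$ passes take $O(K2^j)$ rounds in total, which proves (4). Bound (5) follows from (12) and monotonicity in the gaps. ∎

### 7.6 Theorem 2

*Proof.* The upper bound is Theorem 1(b). For the lower bound we build three planted problems. In each, the context is a function of $\omega$, and the design does not depend on the unknown patterns. Revealing $\omega$ can only help the player.

We will check that every instance has the required gaps, that all null instances have the same optimal forest, and that no alternative instance has that forest. A forest algorithm then gives a test, and Lemma 3 applies. If a construction has fewer than $L$ trees, we repeat one of them.

**Preliminaries.** The index $a$ is always uniform on $[n]$. For $\sigma\in\mathcal C_1$, let

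$$A_\sigma=\{a:\sigma_a=1\},\quad\pi_\sigma=\frac{|A_\sigma|}n,\quad e_k=\frac1n\sum_{a\in A_\sigma}\sigma^k_a,\quad\bar e_k=\frac1n\sum_{a\notin A_\sigma}\sigma^k_a.$$

The last two quantities equal $\frac12(\langle\sigma^k,\mathbf 1\rangle\pm\langle\sigma^k,\sigma\rangle)$. Separation gives

$$\pi_\sigma\in\left[\tfrac{15}{32},\tfrac{17}{32}\right];\qquad e_k\ge\tfrac{15}{32}\ \text{ if }\sigma^k=\sigma;\qquad|e_k|,|\bar e_k|\le\tfrac1{16}\ \text{ otherwise}.\tag{13}$$

Call $\sigma$ *planted* if it equals some $\sigma^k$.

We realize the sets $A_\sigma$ as cells through the classical shattering by conjunctions (see Littlestone, 1988). Given $M'\ge4$ variables and a depth $D'\ge2$, set

$$d=\min(D',\lfloor M'/2\rfloor),\qquad q=\lfloor\log_2(M'/d)\rfloor.$$

Index $d2^q$ of the variables by pairs $(j,J)$, with $j\in[d]$ and $J\subseteq[q]$. For $a=(j,l)\in[d]\times[q]$, let $x^{(a)}$ equal 1 exactly on the variables $(j,J)$ with $l\notin J$. If $n\le dq$, identify $[n]$ with a subset of $[d]\times[q]$. Define

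$$I_\sigma=\big\{(j,\{l:(j,l)\in A_\sigma\}):j\in[d]\big\},\qquad c_\sigma=\{x:x_i=0\text{ for all }i\in I_\sigma\}.$$

Then $|I_\sigma|=d$, and $x^{(a)}\in c_\sigma$ if and only if $a\in A_\sigma$.

We use $(M',D')=(M,D)$, and also $(M',D')=(M-3,D-2)$ when $M\ge7$ and $D\ge4$. In both cases, $d\ge\max(2,D/4)$ and $q\ge\max(1,\log_2(M/D)-2)$. Therefore

$$dq\ge\kappa D\log(eM/D)\ge\kappa\log\sum_{j\le D}\binom Mj.$$

In these cases we apply Lemma 3 with

$$N=\max\{2,\min(dq,\lfloor\log_2L\rfloor)\}.\tag{14}$$

This ensures $n\le dq$, $|\mathcal C_1|\le L$ and $N\ge\kappa\log\Lambda$.

**Construction 1: the leaves.** Take $(M',D')=(M,D)$, $N$ as in (14), and $\eta=64\Delta_2\le2^{-D-4}$. For each $\sigma\in\mathcal C_1$, one tree splits on the variables of $I_\sigma$ in a prescribed order. Its candidate sets are singletons, so its split gaps are infinite.

Draw one of the following three rows uniformly.

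| Context | Mean of action 1 | Mean of action $k\ge2$ |
|---|---|---|
| $x^{(a)}$ | $\frac12+\frac\eta2$ | $\frac12+\eta\sigma^k_a$ |
| uniform on $\{0,1\}^M$ | $\frac34$ | $\frac12$ |
| the zero vector | $\frac12-2^{-d-2}$ | $\frac12$ |

At the leaf $c_\sigma$, the contributions of the last two rows to $\mu_1(c_\sigma)-P(c_\sigma)/2$ cancel. In units of $\eta/3$, the quantity $\mu_k(c_\sigma)-P(c_\sigma)/2$ is therefore $\pi_\sigma/2$ for $k=1$, and $e_k$ for $k\ge2$. By (13), action 1 wins unless $\sigma$ is planted, in which case the action carrying $\sigma$ wins. The gap is at least $\frac{11}{64}\cdot\frac\eta3\ge\Delta_2$.

The other leaves of this tree exclude the zero vector. There, action 1 wins by at least $(2^{-d-2}-\eta)/3\ge\eta$. Lemma 3 gives

$$t^*\ge\kappa K\Delta_2^{-2}\log(\Lambda/\delta).\tag{15}$$

**Construction 2: many variables.** Take $N=\max\{2,\lfloor\log_2(M-2)\rfloor\}$, so that $|\mathcal C_1|\le M-2$. Let $\eta=64\Delta_1$. The context consists of two independent fair bits $u,z$, the bits $x_\sigma=\mathbf 1_{a\in A_\sigma}$ for $\sigma\in\mathcal C_1$, and zeros. The mean rewards are

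$$\tfrac12+\tfrac14\chi(z)+\tfrac\eta2\chi(u)\quad(k=1),\qquad\tfrac12-\tfrac14\chi(z)\mathbf 1_{k=2}+\eta\sigma^k_a\quad(k\ge2).$$

There is one tree, of depth 2. The candidates at the root are $u$ and the $x_\sigma$, and both children must split on $z$.

At the root, the terms in $z$ average to zero. By (13), the scores exceed $1/2$ by the following amounts, in units of $\eta$:

- between $7/32$ and $9/32$ for $u$;
- at most $1/8$ for $x_\sigma$ if $\sigma$ is not planted;
- at least $15/32$ for $x_\sigma$ if $\sigma$ is planted.

So $u$ wins exactly in the null instances, and the gap is at least $3\eta/32\ge\Delta_1$.

Action 1 is best when $z=0$, and action 2 is best when $z=1$. The margin at every context is at least $1/4-2\eta\ge1/8$. Each leaf has mass at least $1/8$, so its gap is at least $1/64\ge\Delta_2$. Lemma 3 gives

$$t^*\ge\kappa K\Delta_1^{-2}\log(M/\delta).\tag{16}$$

**Construction 3: splits in many trees.** It remains to prove

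$$t^*\ge\kappa K\Delta_1^{-2}\log\Lambda.\tag{17}$$

If $D\le3$ or $M\le6$, then $\Lambda\le M^3$ and (16) suffices. Otherwise take $(M',D')=(M-3,D-2)$, $N$ as in (14), and $\eta=64\Delta_1$.

Let $h,u,w,z$ be independent fair bits. The first $M'$ variables equal $x^{(a)}$ if $h=1$, and are uniform if $h=0$. The last three variables are $u,w,z$. The mean rewards are

$$\tfrac12+\tfrac14\chi(z)+\tfrac\eta2h\chi(u)\quad(k=1),\qquad\tfrac12-\tfrac14\chi(z)\mathbf 1_{k=2}+\eta h\chi(w)\sigma^k_a\quad(k\ge2).$$

The tree for $\sigma$ first splits on $I_\sigma$ in a prescribed order. At the next level, its candidates are $\{u,w\}$ at $c_\sigma$ and $\{u\}$ elsewhere. Finally it splits on $z$. Its depth is $d+2\le D$.

At $c_\sigma$, measure the excess of a score over $P(c_\sigma)/2$ in units of $\eta/4$. For $u$, it is $\pi_\sigma/2\in[15/64,17/64]$. For $w$, it is

$$\max(0,e_2,\dots,e_K)+\max(0,-e_2,\dots,-e_K).$$

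By (13), this is at least $15/32$ if $\sigma$ is planted, and at most $1/8$ otherwise. So $w$ wins exactly when $\sigma$ is planted, and the gap is at least $7\eta/256\ge\Delta_1$.

Every leaf has mass at least $2^{-D-1}$, and its best action has margin at least $1/8$, as in Construction 2. Its gap is therefore at least $\Delta_2$. Lemma 3 gives (17).

Averaging (15), (16) and (17) proves the theorem. ∎

### 7.7 Theorem 3

*Proof.* Each node keeps the running sum of $\mathbf 1_{x_s\in c}Y_s$ since its birth. It also keeps copies of this sum after its first block and at the end of its wait. These three tables per node suffice to compute both estimators. A round changes at most $M$ entries at each of at most $D+1$ nodes per tree. This gives the memory and operation counts. The number of rounds is at most $6Db$, which has the stated order.

For the analysis, let the process continue until all trees are complete. Put $\lambda=\log(KML/\delta)$, and let $C$ be the constant in $b$, taken sufficiently large. There are fewer than $L2^{D+1}$ node positions.

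**Step 1: masses and waiting times.** Given the history at its birth, a node's cell is fixed and its first block is fresh. By Bernstein's inequality,

$$|\hat p(c)-P(c)|\le\frac{P(c)}2+\frac1{4D^2}\tag{18}$$

fails with probability at most $2e^{-b/(20D^2)}$. Since $\epsilon\le D^{-2}$, we have $b/D^2\ge CD\lambda$. So the event $\mathcal E$ that (18) holds at every non-root node has probability at least $1-\delta/3$.

On $\mathcal E$, light nodes have mass at most $3/D^2$, and heavy nodes have mass at least $1/(3D^2)$. Along a branch, let $h_j$ be the number of blocks that $c_j$ waits. The siblings $\bar c_j$ are disjoint, so (18) gives

$$P(\bar c_j)\le\frac{2h_j}D,\qquad D+\sum_{j\ge1}h_j\le D+\sum_{j\ge1}\Big(2+2DP(\bar c_j)+\frac1{4D}\Big)\le6D.\tag{19}$$

In particular, all trees are complete within $6D$ blocks.

**Step 2: light nodes.** Condition on the birth of a node with $P(c)\le3/D^2$. Each entry of $\mathbf 1_{x_s\in c}Y_s$ lies in $[0,K]$ and has variance at most $3K/D^2$. Since $\epsilon\le D^{-2}$, its average over one block errs by more than $\epsilon/4$ with probability at most

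$$2\exp(-\kappa bD^2\epsilon^2/K)\le2e^{-\kappa CD\lambda}.$$

A union bound over entries and node positions costs at most $\delta/3$.

**Step 3: a martingale for each context.** The cell of a heavy node depends on the data used in (7). We therefore follow a fixed context down the tree, since its branch is revealed predictably.

Fix a tree $\theta$, a context $x^\circ$, a time $T\in\{b,2b,\dots,6Db\}$, and one entry of the tables. Let $c_0,c_1,\dots$ be the branch containing $x^\circ$. For $s\le T$, define

- $w_s(x)=1/T$ if $x$ lies in the deepest node $c_j$ with $\tau_j<s$;
- $w_s(x)=-\tau_j/(T(T-\tau_j))$ if $x\in\bar c_j$ and $\tau_j<s$.

These sets partition the contexts, and $w_s$ is determined by the rounds before $s$. Birth times are multiples of $b$, so $|w_s|\le1/b$.

Let $c=c_d$ be the deepest node on the branch born before $T$. If $x\in c$, the weights $w_s(x)$ sum to 1. If $x\in\bar c_j$, they sum to $\tau_j/T-\tau_j/T=0$. Hence the conditional means of $w_s(x_s)Y_s$ sum to $\Gamma(c)$. In the chosen entry,

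$$Z=\sum_{s\le T}w_s(x_s)Y_s-\Gamma(c)$$

is therefore a sum of martingale differences bounded by $2K/b$. The conditional second moment of an entry of $Y_s$ given $x_s$ is at most $K$. So the sum $V$ of conditional variances satisfies

$$V\le K\Big(\frac1T+\sum_{j=1}^d\frac{P(\bar c_j)}{T-\tau_j}\Big).$$

Suppose that $\mathcal E$ holds, that $c$ is heavy, and that its wait ends at $T$. Then $Z$ is exactly the error of (7), and $T-\tau_j=b(h_j+\dots+h_d)$. By (19),

$$V\le\frac K{Db}\Big(1+2\sum_{j=1}^d\frac{h_j}{h_j+\dots+h_d}\Big)\le\frac{K(3+2\log(6D))}{Db}=:v.$$

For the last inequality, the term $j=d$ equals 1, and the others telescope after applying $1-a\le\log(1/a)$.

**Step 4: from contexts to heavy nodes.** Call $(\theta,x^\circ)$ *unlucky* if $|Z|>\epsilon/4$ and $V\le v$ for some $T$ and some entry. We have $2K\epsilon/b\le v$ and $\epsilon^2/v\ge\kappa C\lambda$. By Freedman's inequality and a union bound, each fixed pair is unlucky with probability at most

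$$\beta=24DKMe^{-\kappa C\lambda}.$$

The $P$-mass of unlucky contexts, summed over trees, thus has expectation at most $L\beta$.

On $\mathcal E$, an error above $\epsilon/4$ at a heavy node makes every context in its cell unlucky. The unlucky mass is then at least $1/(3D^2)$. By Markov's inequality, this has probability at most $3D^2L\beta$. Since $D\le M$, this is at most $\delta/3$ for large $C$.

Altogether, with probability at least $1-\delta$, all trees finish in time and every estimated entry is within $\epsilon/4$ of its true value. Each score is then estimated within $\epsilon/2$, and so is each $\mu_k(c)=\mu_k(c_{1,0})+\mu_k(c_{1,1})$. Every empirical maximizer is therefore within $\epsilon$ of the best choice. ∎
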